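# INVEXITY UP TO HOMEOMORPHISM

Claude

*Autonomous unpublished manuscript*

Local minima are global for every map that is invex in terms of contingent derivatives. We prove converses in finite dimensions. A continuous real function on $\mathbb R^n$ has no non-global local minimum if and only if it becomes invex after a homeomorphic change of variables, which may be taken arbitrarily close to the identity. For vector problems the corresponding condition is that no convex increasing scalarisation has a non-global local minimum. This condition is necessary and sufficient for analytic or continuous semialgebraic maps with a polyhedral ordering cone. Once a slack variable is added, it is also necessary and sufficient for set-valued maps with closed epigraph and values bounded below, provided the cone has interior points. Examples show that the converse fails for lower semicontinuous functions, for two Lipschitz objectives, for a non-polyhedral cone, and for set-valued data without the slack variable.

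## 1. INTRODUCTION

Let $f$ be a real function on $\mathbb R^n$. Two properties of convex functions are especially useful in minimising $f$:

(A) every local minimiser is a global minimiser;

(B) every stationary point is a global minimiser.

Property (B) implies (A), and $x^3$ shows that the converse is false. Zang, Avriel and Choo [18, 19] related (A) to lower semicontinuity of the level sets, and (B) to a stronger, first-order form of that property. For differentiable functions, (B) is equivalent to the invexity of Hanson [9] and Craven [4]; see [1, 5]. Luc and Malivert [14] defined invexity for nonsmooth and set-valued maps by means of contingent derivatives. From it they obtained sufficient optimality conditions, exact duality, and the vector form of (A).

The purpose of this paper is to determine how much their hypothesis asks beyond its topological consequences. For a continuous real function the answer is that it asks only for a suitable choice of coordinates: *$f$ satisfies* (A) *if and only if $f\circ h^{-1}$ is invex for some homeomorphism $h$ of $\mathbb R^n$.* No smoothness, growth or nondegeneracy condition is imposed.

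For vector problems we call a map *benign* if all its convex increasing scalarisations satisfy (A). An analytic or continuous semialgebraic map, ordered by a polyhedral cone, is invex after a homeomorphism exactly when it is benign. This covers finitely many objectives together with inequality and equality constraints. For a cone with interior points, the same equivalence holds for every set-valued map with closed epigraph and values bounded below, after one slack variable is adjoined.

These results depend on the use of the contingent derivative. The function $(|x|^2-1)^2$ satisfies (A), but it has a non-minimal local maximum in every coordinate system. It can therefore never be invex in the differentiable sense, or in the sense of Clarke's generalised gradient. Further topological restrictions on differentiable invex functions are given in [17].

The closest earlier results known to us assume much more structure.

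- Grüne, Sontag and Wirth [8] and Boumal, Criscitiello and Rebjock [3] use changes of variables to put smooth Lyapunov functions and smooth Polyak–Łojasiewicz functions into normal form. Those functions already satisfy (B).
- A continuous semialgebraic real function on a compact set is piecewise linear after a homeomorphism [16], and for piecewise linear functions (A) coincides with the contingent form of (B). Such a triangulation is available neither for general continuous functions nor for semialgebraic vector maps.
- Levin, Kileel and Boumal [12] show that a smooth parametrisation preserves local minima exactly when it is open, whereas preserving stationary points requires a strong condition on its derivative. Lee and Pham [11] obtain Hölder estimates from openness for semialgebraic maps.

Our results concern existence only. The homeomorphisms are in general not differentiable, and the kernel $\eta$ cannot always be made locally bounded (Example 6.6). No convergence rate for algorithms is claimed.

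Section 2 contains the definitions and the main theorem. Section 3 constructs the homeomorphisms from which the others are assembled. Scalar problems are treated in Section 4, and vector and set-valued problems in Section 5. Section 6 gives the counterexamples, and Section 7 records a consequence for duality. Pushing along thin tubes and passing to limits of homeomorphisms are standard devices of geometric topology. The difficulty here is that a push creates new flat places, and Lemmas 3.2 and 3.3 are designed to control all of them.

## 2. INVEX MAPS AND BENIGN MAPS

In this section we fix the notation, state the main theorem and prove its easy half.

Let $X=\mathbb R^n$, let $E$ be a finite-dimensional Euclidean space, and let $C\subset E$ be a closed convex cone. The cone may have empty interior. Thus objectives, inequality constraints and equality constraints can be collected in one map, as in [14, Section 5].

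A set-valued map $F$ from $X$ to $E$ is an *upper map* if its graph is nonempty and closed and $F(x)+C=F(x)$ for all $x$. The basic example is $F=f+C$ with $f:X\to E$ continuous. We write $Q=F(X)$.

For $y\in F(x)$, the contingent derivative is defined as follows: $v\in DF(x,y)(u)$ if there are $t_j\to0^+$ and $(u_j,v_j)\to(u,v)$ with $y+t_jv_j\in F(x+t_ju_j)$.

**DEFINITION 2.1.** An upper map $F$ is *invex at* $(x,y)\in\operatorname{graph}F$ if for each $x'\in X$ there is $\eta\in X$ with
$$F(x')\subset y+DF(x,y)(\eta).$$
It is *invex* if this holds at every point of its graph. It is *topologically invex* if $F\circ h^{-1}$ is invex for some homeomorphism $h$ of $X$.

The first notion is that of [14, Definition 3.1], since adding $C$ to the right-hand side changes nothing for an upper map.

**DEFINITION 2.2.** A *scalarisation* is a convex function $\varphi:E\to\mathbb R$ with $\varphi(z+c)\ge\varphi(z)$ for all $z\in E$ and $c\in C$. An upper map $F$ is *benign* if, for every scalarisation $\varphi$, each local minimiser of $(x,y)\mapsto\varphi(y)$ on $\operatorname{graph}F$ is a global one.

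Weighted sums, Chebyshev scalarisations, Lagrangians and the usual penalty functions are scalarisations in this sense.

**THEOREM 2.3.** *Every topologically invex upper map is benign. Moreover, the following hold.*

(a) *Let $f:X\to\mathbb R$ be continuous. Then $f+\mathbb R_+$ is topologically invex if and only if every local minimiser of $f$ is global.*

(b) *Let $C$ be polyhedral, and let $f:X\to E$ be real analytic, or continuous and semialgebraic. Then $f+C$ is topologically invex if and only if it is benign.*

(c) *Let $e\in\operatorname{int}C$, and let $F$ be an upper map each of whose values lies in a translate of $C$. Then*
$$\widehat F(x,u)=F(x)+|u|e,\qquad (x,u)\in X\times\mathbb R,$$
*is topologically invex if and only if $F$ is benign.*

*In each case, given a positive continuous function $\varepsilon$ on the domain, the homeomorphism can be chosen with $|h-\mathrm{id}|<\varepsilon$. In* (a) *it can be chosen to fix every minimiser, and in* (c) *to fix every point of $X\times\{0\}$.*

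Consider the following condition at a point $(x,y)\in\operatorname{graph}F$:

(L) for every $a\in Q$ there are $x_j\to x$, $t_j\to0^+$ and $v_j\to a-y$ with $y+t_jv_j\in F(x_j)$.

No bound on $|x_j-x|/t_j$ is required. For $c\in C$ and $0<t\le1$ we have
$$y+tv\in F(x')\ \Longrightarrow\ (y+c)+t(v-c)\in F(x').\tag{2.1}$$
Hence both (L) and invexity pass from $(x,y)$ to $(x,y+c)$.

**PROPOSITION 2.4.** *An upper map $F$ is benign if and only if* (L) *holds at every point of its graph. If $F=f+C$ with $f$ continuous, this is also equivalent to the following: for every scalarisation $\varphi$, each local minimiser of $\varphi\circ f$ is global.*

**PROOF:** Suppose that (L) holds at $(x,y)$ and that $\varphi(a)<\varphi(y)$ for some $a\in Q$. For large $j$,
$$\varphi(y+t_jv_j)\le(1-t_j)\varphi(y)+t_j\varphi(y+v_j)<\varphi(y).$$
So $(x,y)$ is not a local minimiser. If $F=f+C$ and $y=f(x)$, we also get $\varphi(f(x_j))<\varphi(f(x))$.

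Conversely, let $F$ be benign. Fix $(x,y)\in\operatorname{graph}F$, $a\in Q$ and $\varepsilon>0$, and put $v=a-y$. It suffices to find $t\in(0,\varepsilon)$ and $(x',y')\in\operatorname{graph}F$ with
$$|x'-x|<\varepsilon,\qquad |y'-y-tv|\le\varepsilon t.$$
If $\operatorname{dist}(v,C)\le\varepsilon$, we can take $x'=x$. Otherwise define
$$\varphi(z)=\min_{0\le t\le1}\{\operatorname{dist}(y+tv-z,C)-\varepsilon t\}.$$
This is a scalarisation with $\varphi(y)=0$ and $\varphi(a)\le-\varepsilon$. Hence there are points $(x_j,y_j)\to(x,y)$ of the graph with $\varphi(y_j)<0$. Choose $t_j\in(0,1]$ and $c_j\in C$ with
$$|y_j+c_j-y-t_jv|<\varepsilon t_j.$$
Then $t_j(\operatorname{dist}(v,C)-\varepsilon)\le|y_j-y|$, so $t_j\to0$. Take $t=t_j$ and $(x',y')=(x_j,y_j+c_j)$ with $j$ large.

Under the last condition of the proposition, the same argument applies with $y=f(x)$ and $y_j=f(x_j)$. Then (2.1) gives (L) on the whole graph. □

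Invexity implies (L), and (L) is unaffected by homeomorphisms of $X$. This proves the first assertion of Theorem 2.3, and the necessity in (a) and (b).

**REMARK 2.5.** Condition (L) holds at $(x,y)$ if $Q\subset y+C$. It also holds if $y\in F(x')+\operatorname{int}C$ for points $x'$ arbitrarily close to $x$. In particular, for a continuous real function $f$, the map $f+\mathbb R_+$ is benign exactly when $f$ satisfies (A).

We shall use the *slope* [6] of a real function $g$ at $x$, namely
$$\limsup_{x'\to x}\frac{(g(x)-g(x'))_+}{|x'-x|}.$$

## 3. ELEMENTARY HOMEOMORPHISMS

This section provides two tools. The first moves a discrete set of points.

Let $U\subset\mathbb R^n$ be open, and let $d$ be a metric defining its topology. A *$\delta$-cover* of $U$ is a locally finite cover by connected open sets, called *cells*, with two properties:

- each cell is relatively compact in $U$ and has $d$-diameter less than $\delta$;
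- the cells fall into $n+1$ classes, each consisting of pairwise disjoint sets.

Such covers exist for every $\delta>0$. Take a sufficiently fine triangulation of $U$ and the open stars of the vertices of its barycentric subdivision. Each vertex is the barycentre of a simplex, and the dimension of that simplex determines the class.

**LEMMA 3.1.** *Let $n\ge2$ and fix a $\delta$-cover of $U$. Let $\Omega\subset U$ be open, and let $P\subset\Omega$ meet each cell in a finite set. Let $\{a_i,b_i\}$ be pairwise disjoint pairs in $P$. Suppose that $a_i$ and $b_i$ lie in the same component of $O_i\cap\Omega$, for some cell $O_i$.*

*Then some diffeomorphism $\gamma$ of $U$ exchanges $a_i$ and $b_i$ for every $i$, fixes the rest of $P$, and satisfies $d(\gamma(x),x)\le(n+1)\delta$. Its support lies in $\Omega\cap\bigcup_iO_i$, and is compact if $P$ is finite.*

**PROOF:** Since $n\ge2$, the compactly supported diffeomorphisms of a connected open set act transitively on ordered $k$-tuples of distinct points, for every $k$. For each cell $O$ among the $O_i$, choose a diffeomorphism with compact support in $O\cap\Omega$ that exchanges the pairs with $O_i=O$ and fixes the other points of $P$.

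Within one class these diffeomorphisms have disjoint, locally finite supports. They therefore combine into a diffeomorphism that moves points by less than $\delta$. Compose the $n+1$ diffeomorphisms so obtained. □

The second tool carries the lowest value of a function on an arc to a point near the beginning of the arc. The function need not be monotone on any subarc, and this is why a set of levels of positive measure appears in the next proof. Lebesgue measure on $\mathbb R$ is written $\operatorname{meas}$.

**LEMMA 3.2.** *Let $\psi:[0,1]\to\mathbb R$ be continuous, with $\psi(s)>\psi(1)$ for $s<1$. Put $m(s)=\min_{[0,s]}\psi$. Let $L>0$ and $0<\theta<1$. There are an increasing homeomorphism $\Sigma$ of $[0,1]$ and a point $s_0\in(1-\theta,1]$ such that*
$$\Sigma(s)\le\theta s\qquad(0\le s\le s_0),\tag{3.1}$$
*and every $s\in[0,1)$ satisfies at least one of the following:*

($\alpha$) *$\psi(s')+L|\Sigma(s')-\Sigma(s)|<m(s)$ for some $s'\in[0,1]$;*

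($\beta$) *$s>0$, $m(s'')>\psi(s)$ for all $s''<s$, and $\psi\circ\Sigma^{-1}$ has positive slope at $\Sigma(s)$.*

**PROOF:** Put $\tau(s)=\psi(0)-m(s)$ and $D=\tau(1)>0$. The function $\tau$ is continuous and nondecreasing, and $\tau(s)<D$ for $s<1$. For $b\in[0,D]$, let $s(b)$ be the first point where $\tau=b$. Then $\psi(s(b))=\psi(0)-b$.

Only countably many values are taken more than once by $\tau$, and $D$ is not one of them. Choose a compact set $Y\subset(\tau(1-\theta),D]$ of positive measure that contains $D$ and avoids all these values. Choose $\lambda>0$ with $\lambda L<1$ and $\lambda D\le\theta$. Set
$$\Sigma(s)=c\,\operatorname{meas}\bigl(Y\cap[0,\tau(s)]\bigr)+\lambda\int_0^s\operatorname{dist}(\tau(r),Y)\,dr.$$
The second term is at most $\theta s$, so the condition $\Sigma(1)=1$ determines a constant $c>0$.

Let $s<s'$. If $\tau([s,s'])\not\subset Y$, the second term increases strictly from $s$ to $s'$. Otherwise $\tau(s)<\tau(s')$, and the first term increases strictly. Thus $\Sigma$ is a homeomorphism. Put $s_0=s(\min Y)$. Then $s_0>1-\theta$ and the first term vanishes on $[0,s_0]$, which gives (3.1).

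If $[\tau(s),\tau(s')]$ meets $Y$, the second term increases by at most $\lambda(\tau(s')-\tau(s))$ from $s$ to $s'$. We use this in both of the following cases, where $s<1$.

Suppose that $\tau(s)\notin Y$. Let $b$ be the least point of $Y$ above $\tau(s)$, and put $s'=s(b)$. Then
$$\Sigma(s')-\Sigma(s)\le\lambda(b-\tau(s)),\qquad m(s)-\psi(s')=b-\tau(s)>0.$$
Since $\lambda L<1$, ($\alpha$) holds.

Suppose that $\tau(s)\in Y$. Then $s>0$, and $\tau$ takes this value only at $s$. Hence $m(s'')>m(s)=\psi(s)$ for $s''<s$. As $b$ decreases to $\tau(s)$, the point $s(b)$ decreases to $s$, and
$$\Sigma(s(b))-\Sigma(s)\le(c+\lambda)(b-\tau(s))=(c+\lambda)\bigl(\psi(s)-\psi(s(b))\bigr).$$
The slope in ($\beta$) is therefore at least $1/(c+\lambda)$. □

For $n\ge2$, write points of $\mathbb R^n$ as $(s,w)\in\mathbb R\times\mathbb R^{n-1}$. Put $I=[0,1]\times\{0\}$ and $T_r=[0,1]\times\{|w|\le r\}$.

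**LEMMA 3.3.** *Let $f$ be continuous near $I$, with $f(s,0)>f(1,0)$ for $0\le s<1$. Let $L,\mu>0$. There are $r\in(0,\mu)$, a homeomorphism $h$ of $T_r$ that fixes its boundary pointwise, and a compact set $Z\subset I$ such that $g=f\circ h^{-1}$ has the following properties.*

(i) *Some $p'\in I$ satisfies $|p'|<\mu$ and $g(p')<f(1,0)+\mu$.*

(ii) *The slope of $g$ is positive at every point of $Z$.*

(iii) *For each $x\in T_r\setminus Z$, either $g(x)>f(x)-\mu$, or $g(x')+L|x'-x|<g(x)$ for some $x'\in I$.*

**PROOF:** Put $\psi=f(\cdot,0)$. Choose $0<\theta<\min\{\mu,1\}$ with $\psi<\psi(1)+\mu/3$ on $[1-\theta,1]$, and apply Lemma 3.2. Let $S=\Sigma^{-1}$ and $J=[0,1-\theta]$. From (3.1) and $s_0>1-\theta$ we get
$$S(\sigma)>\sigma\qquad(0<\sigma\le1-\theta).\tag{3.2}$$
Define a continuous function $k$ and a compact set $Z_0$ by
$$k(\sigma)=\min_{0\le s\le1}\{\psi(s)+L|\Sigma(s)-\sigma|\},\qquad Z_0=\{\sigma\in J:k(\sigma)\ge m(S(\sigma))\}.$$
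Put $Z=Z_0\times\{0\}$. For $\sigma\in Z_0$, alternative ($\alpha$) fails at $S(\sigma)$, so ($\beta$) holds there.

For $0\le b\le1$ put $S_b(\sigma)=(1-b)S(\sigma)+b\sigma$. We claim that
$$\Delta(b):=\min_{\sigma\in J}\{m(S_b(\sigma))-k(\sigma)\}>0\qquad(0<b\le1).$$
If $\sigma\in J\setminus Z_0$, then $m(S_b(\sigma))\ge m(S(\sigma))>k(\sigma)$. If $\sigma\in Z_0$, then $\sigma>0$, so $S_b(\sigma)<S(\sigma)$ by (3.2). In that case ($\beta$) gives
$$m(S_b(\sigma))>\psi(S(\sigma))\ge k(\sigma).$$
The claim follows by compactness. By (3.2), $\Delta$ is also nondecreasing.

Let $\omega(\rho)$ be the maximum of $|f(s,w)-f(s,0)|$ on $T_\rho$. Choose $r=r_1>r_2>\cdots\to0$ with
$$r<\mu,\qquad\omega(r)<\mu/3,\qquad\omega(r_j)+Lr_j<\Delta\bigl(1/(j+1)\bigr).$$
Define $b(\cdot)$ on $[0,r]$ by $b(0)=0$, $b(r_j)=1/j$ and linear interpolation. Then
$$\omega(\rho)+L\rho<\Delta(b(\rho))\qquad(0<\rho\le r).\tag{3.3}$$
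Set
$$h^{-1}(\sigma,w)=\bigl(S_{b(|w|)}(\sigma),\,w\bigr).$$
Each $S_b$ is an increasing homeomorphism of $[0,1]$, and $S_1$ is the identity. So $h$ is a homeomorphism of $T_r$ fixing the boundary. On the axis, $g(\sigma,0)=\psi(S(\sigma))$. Hence (i) holds with $p'=(\Sigma(s_0),0)$, and (ii) follows from ($\beta$).

Let $x=(\sigma,w)\in T_r\setminus Z$. If $\sigma>1-\theta$, then $g(x)>\psi(1)-\mu/3$ and $f(x)<\psi(1)+2\mu/3$. This gives the first alternative of (iii).

If $\sigma\in J$, then
$$g(x)>k(\sigma)+L|w|.$$
For $w=0$ this holds because $g(x)\ge m(S(\sigma))$ and $\sigma\notin Z_0$. For $w\neq0$ it follows from (3.3) and the inequality $g(x)\ge m(S_{b(|w|)}(\sigma))-\omega(|w|)$. Let $s$ attain the minimum defining $k(\sigma)$. Then $x'=(\Sigma(s),0)$ satisfies the second alternative. □

## 4. SCALAR PROBLEMS

In this section we prove Theorem 2.3(a). We first arrange that every point either has positive slope or admits one short, steep step of descent. We then iterate this construction.

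**PROPOSITION 4.1.** *Let $n\ge2$, let $U\subset\mathbb R^n$ be open, and let $f:U\to\mathbb R$ be continuous with no local minimiser. Let $\varepsilon:U\to(0,\infty)$ be continuous. There are a homeomorphism $h$ of $U$ with $|h-\mathrm{id}|<\varepsilon$, and a set $Z$ closed in $U$, such that $g=f\circ h^{-1}$ has the following properties.*

(i) *The slope of $g$ is positive at every point of $Z$.*

(ii) *For every $x\in U\setminus Z$ there is $x'\in U$ with $|x'-x|<\varepsilon(x)$ and*
$$g(x')+2|x'-x|<g(x).\tag{4.1}$$

**PROOF:** We may treat the components of $U$ separately, so let $U$ be connected. After decreasing $\varepsilon$, we may assume that it is $1$-Lipschitz and that $2\varepsilon(x)\le\operatorname{dist}(x,\mathbb R^n\setminus U)$.

Let $d$ be the length metric on $U$ with length element $3|dx|/\varepsilon(x)$. A path from $x$ to the Euclidean sphere of radius $\varepsilon(x)$ about $x$ has $d$-length at least $3/2$. Hence
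$$d(x,x')\le1\ \Longrightarrow\ |x'-x|<\varepsilon(x).\tag{4.2}$$
In particular, $d$-balls of radius $1$ are relatively compact in $U$. Fix a $\delta$-cover with $\delta=1/(2n+6)$.

*Step 1: lower points.* For each point $x$ of a cell $O$ there is $q\in O$ with $f(q)<f(x)$. A sufficiently small closed Euclidean ball $W\subset O$ about $x$ then satisfies
$$f(q)+2\operatorname{diam}W<\min_Wf,$$
where the diameter is Euclidean. Shrink the cells to compact sets that still cover $U$, and cover each of these by finitely many such balls. We obtain balls $W_i$ covering $U$, cells $O_i\supset W_i$, points $q_i\in O_i$ and numbers $\mu_i>0$ with
$$f(q_i)+2\operatorname{diam}W_i+2\mu_i<\min_{W_i}f.\tag{4.3}$$
Each cell occurs only finitely often among the $O_i$.

*Step 2: disjoint arcs.* Choose pairwise disjoint nondegenerate segments $[p_i,q_i']\subset W_i$. Perturb the $q_i$, preserving (4.3), so that all the points $p_i,q_i,q_i'$ are distinct. Lemma 3.1, with $\Omega=U$, gives a diffeomorphism $\gamma$ that fixes every $p_i$ and exchanges $q_i$ with $q_i'$.

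The arcs $\gamma^{-1}([p_i,q_i'])$ are pairwise disjoint. The $i$th arc joins $p_i$ to $q_i$ and stays within $d$-distance $(n+2)\delta$ of $p_i$. It therefore lies in
$$B_i=\{x:d(x,p_i)<1/2\}.$$
Each compact subset of $U$ contains only finitely many $p_i$, so the family $(B_i)$ is locally finite.

Let $A_i$ be the part of the $i$th arc from $p_i$ to the first point at which $f$ attains its minimum on that arc. It is nondegenerate because $f(q_i)<f(p_i)$. Composing $\gamma^{-1}$ with a similarity gives a smooth embedding $\Psi_i$ of a neighbourhood of $I$ with $\Psi_i(I)=A_i$ and $\Psi_i(0)=p_i$. The function $f\circ\Psi_i$ satisfies the hypothesis of Lemma 3.3, and $f(\Psi_i(1,0))\le f(q_i)$.

*Step 3: pushing along the arcs.* The $A_i$ are disjoint compact sets forming a locally finite family. Choose $\rho_i>0$ so that the tubes $\Psi_i(T_{\rho_i})$ are pairwise disjoint and $\Psi_i(T_{\rho_i})\subset B_i$. Let $L_i$ be a Lipschitz constant of $\Psi_i$ on $T_{\rho_i}$.

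Apply Lemma 3.3 to $f\circ\Psi_i$ with $L=2L_i$. Take $\mu$ so small that $\mu<\rho_i$, that $(1+2L_i)\mu<\mu_i$, and that $\mu<\mu_j$ for each of the finitely many $j$ with $W_j\cap B_i\neq\emptyset$.

Transport the resulting homeomorphisms to the tubes by the maps $\Psi_i$, and extend by the identity. This defines a homeomorphism $h$ of $U$. It moves points only within the sets $B_i$, so $|h-\mathrm{id}|<\varepsilon$ by (4.2).

Let $Z$ be the union of the transported compact sets. It is closed in $U$, and (i) holds because each $\Psi_i$ is Lipschitz. Lemma 3.3(i) gives points $p_i'\in A_i$ with
$$g(p_i')+2|p_i'-p_i|<f(q_i)+\mu_i.\tag{4.4}$$

*Step 4: proof of* (ii). Let $x\in U\setminus Z$, and choose $j$ with $x\in W_j$. Suppose that $x$ lies in one of the modified tubes and satisfies the second alternative of Lemma 3.3(iii). Then (4.1) holds with $x'$ in the same tube.

In every other case $g(x)>f(x)-\mu_j$. By (4.4) and (4.3),
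$$g(p_j')+2|p_j'-x|<f(q_j)+\mu_j+2\operatorname{diam}W_j<f(x)-\mu_j<g(x).$$
So (4.1) holds with $x'=p_j'$. In both cases $d(x,x')\le1$, and (4.2) completes the proof. □

**THEOREM 4.2.** *Let $f:\mathbb R^n\to\mathbb R$ be continuous, and suppose that every local minimiser of $f$ is global. Let $\varepsilon$ be a positive continuous function on $\mathbb R^n$. There is a homeomorphism $h$ of $\mathbb R^n$, fixing the minimisers and satisfying $|h-\mathrm{id}|<\varepsilon$, such that $f\circ h^{-1}$ has positive slope at every point that is not a minimiser.*

**PROOF:** Let $U_1$ be the open set of points that are not minimisers. The function $f$ has no local minimiser in $U_1$.

First let $n=1$. For $a<b<c$ in a component of $U_1$ we have $f(b)>\min\{f(a),f(c)\}$. So on that component $f$ is either strictly monotone, or strictly increasing and then strictly decreasing. Partition $U_1$, locally finitely, into compact intervals of strict monotonicity. Take each interval shorter than the minimum of $\varepsilon$ on it, and shorter than its distance to $\mathbb R\setminus U_1$. On each interval let $h$ be the increasing self-homeomorphism for which $f\circ h^{-1}$ is affine, and let $h$ be the identity off $U_1$. On $U_1$ the resulting function is locally piecewise affine with no local minimiser, so its slope is positive.

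Now let $n\ge2$. We construct open sets $U_1\supset U_2\supset\cdots$ and homeomorphisms $h_k$ of $\mathbb R^n$ equal to the identity off $U_k$. Write
$$H_0=\mathrm{id},\qquad H_k=h_k\circ H_{k-1},\qquad f_k=f\circ H_k^{-1}.$$
At stage $k$, apply Proposition 4.1 to $f_{k-1}$ on $U_k$, with a tolerance
$$\varepsilon_k(x)\le\min\{2^{-k},\tfrac12\operatorname{dist}(x,\mathbb R^n\setminus U_k)\}$$
to be restricted further below. This gives a set $Z_k$ and a homeomorphism $h_k$ of $U_k$, which extends by the identity to a homeomorphism of $\mathbb R^n$. Put $U_{k+1}=U_k\setminus Z_k$.

*Stability of a stage.* For $x\in U_{k+1}$, call $x'$ a *witness* for $x$ if
$$|x'-x|<2^{-k},\qquad f_k(x')+2|x'-x|<f_k(x).$$
Let $\rho(x)$ be half the supremum of $|x'-x|$ over the witnesses, and put $\rho=0$ off $U_{k+1}$. A witness for $x$ is also a witness for all points near $x$. Hence $\rho$ is locally bounded away from zero on $U_{k+1}$. Define
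$$\kappa_k(x)=\tfrac13\inf_z\{\rho(z)+|x-z|\}.$$
This function is $\frac13$-Lipschitz, is at most $\rho/3$, and is positive exactly on $U_{k+1}$.

Let $T$ be any homeomorphism of $\mathbb R^n$ with $|T-\mathrm{id}|\le\kappa_k$. If $3\kappa_k(x)\le|x'-x|$, then $\kappa_k(x)+\kappa_k(x')\le|x'-x|$, and so
$$|T(x')-T(x)|\le2|x'-x|.$$
This applies to $x\in Z_k$ with any $x'$. It also applies to $x\in U_{k+1}$ with any witness at distance at least $\rho(x)$. Since $T$ fixes the complement of $U_{k+1}$, the function $g=f_k\circ T^{-1}$ has two properties:

(1) its slope is positive on $Z_k$;

(2) for each $\xi\in U_{k+1}$ there is $\xi'$ with $|\xi'-\xi|<2^{1-k}$ and $g(\xi')+|\xi'-\xi|<g(\xi)$.

*Choice of the tolerances.* Put $\kappa_0=\varepsilon/2$. At stage $j$ we require that
$$\varepsilon_j(y)\le2^{-j}\kappa_k\bigl(H_kH_{j-1}^{-1}(y)\bigr)\qquad(y\in U_j,\ 0\le k<j).\tag{4.5}$$
The right-hand sides are continuous. They are positive on $U_j$, because $H_kH_{j-1}^{-1}$ preserves $U_{k+1}\supset U_j$. We also require that
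$$|H_{j-1}^{-1}(y')-H_{j-1}^{-1}(y)|\le2^{-j}\quad\text{whenever }|y'-y|<\varepsilon_j(y).$$
This is possible by continuity of $H_{j-1}^{-1}$. Taking $y'=h_j(y)$ shows that $|H_j^{-1}-H_{j-1}^{-1}|\le2^{-j}$.

*Passage to the limit.* Both $(H_j)$ and $(H_j^{-1})$ converge uniformly. Their limits are mutually inverse, so $h=\lim H_j$ is a homeomorphism. It fixes the minimisers. Summing (4.5) over $j>k$ gives
$$|h\circ H_k^{-1}-\mathrm{id}|\le\kappa_k\qquad(k\ge0).$$
In particular $|h-\mathrm{id}|<\varepsilon$. Taking $T=h\circ H_k^{-1}$, we see that $f\circ h^{-1}$ satisfies (1) and (2) for every $k\ge1$.

A point of $U_1$ lies either in some $Z_k$ or in every $U_k$. In the first case the slope there is positive by (1). In the second it is at least $1$ by (2). □

**PROOF OF THEOREM 2.3(a):** Only the sufficiency remains. Let $g=f\circ h^{-1}$ be given by Theorem 4.2. At a minimiser take $\eta=0$.

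At any other point $x$ there are $c>0$ and $x_j\to x$ with
$$t_j:=g(x)-g(x_j)\ge c|x_j-x|>0.$$
By continuity $t_j\to0$, and along a subsequence $(x_j-x)/t_j$ converges to some $u$. Thus $-1\in Dg(x,g(x))(u)$. With $\eta=(g(x)-g(x'))_+\,u$ we obtain
$$g(x')\in g(x)+Dg(x,g(x))(\eta)+\mathbb R_+.$$
So $g$ itself is invex in the sense of [14]. By (2.1), the upper map $g+\mathbb R_+$ is invex as well. □

## 5. VECTOR AND SET-VALUED PROBLEMS

A vector function need not have a lowest value on an arc, so the preceding method does not extend. In parts (b) and (c) of Theorem 2.3, however, invexity can fail only on a small set, and we repair it from outside that set.

**DEFINITION 5.1.** A closed set $N\subset\mathbb R^n$ is *thin* if it is a countable union of compact sets $K$ with the following property. Every point of $K$ has arbitrarily small open neighbourhoods $V$ such that $K\cap V$ lies in the closure of each component of $V\setminus N$.

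A hyperplane is thin. So is the $(n-1)$-skeleton of a locally finite triangulation of $\mathbb R^n$. To see this, let $K$ be a compact subset of an open simplex $\sigma$, and let $V$ be the image of a small ball in the geometric complex. The components of $V\setminus N$ are the intersections of $V$ with the open $n$-simplices that have $\sigma$ as a face.

**PROPOSITION 5.2.** *Let $n\ge2$, let $F$ be a benign upper map, and let $N$ be thin. Assume that*

(H) *for every neighbourhood $V\times Y$ of a point of $\operatorname{graph}F$, infinitely many $x'\in V\setminus N$ satisfy $F(x')\cap Y\neq\emptyset$.*

*Let $\varepsilon$ be a positive continuous function. There is a homeomorphism $h$ with $|h-\mathrm{id}|<\varepsilon$ that fixes $N$ pointwise and restricts to a diffeomorphism of $X\setminus N$, such that $G=F\circ h^{-1}$ satisfies*
$$Q-y\subset DG(x,y)(0)\qquad(x\in N,\ y\in G(x)).\tag{5.1}$$

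**PROOF:** Enumerate the triples $(K,a,j)$, where $K$ is one of the compact sets making up $N$, $a$ belongs to a fixed countable dense subset of $Q$, and $j$ is a positive integer. For the $k$th triple, consider the compact set
$$\Gamma=\{(x,y)\in\operatorname{graph}F:x\in K,\ |y|\le j\}.$$
We construct a diffeomorphism $h_k$ with the following properties.

- Its support is compact, lies within distance $2^{-k}$ of $N$, and misses both $N$ and the supports of $h_1,\dots,h_{k-1}$.
- It satisfies $|h_k-\mathrm{id}|<\min\{2^{-k},\varepsilon\}$.
- For each $(x,y)\in\Gamma$ there are $t\in(0,1/j)$, $x'\in\operatorname{supp}h_k$ and $y'\in F(x')$ with
$$|h_k(x')-x|<t/j,\qquad|y'-y-t(a-y)|<t/j.\tag{5.2}$$

Let $\Omega$ be the complement of the union of $N$ and the earlier supports. Take a Euclidean $\delta$-cover of $X$. Choose $\delta$ so that $(n+1)\delta$ is less than $2^{-k}$ and less than the minimum of $\varepsilon$ on the closed $1$-neighbourhood of $K$.

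Let $(x_0,y_0)\in\Gamma$. Choose a neighbourhood $V$ of $x_0$ as in Definition 5.1, contained in a cell and missing the earlier supports. By (L), there are $t\in(0,1/j)$ and $(x_1,y_1)\in\operatorname{graph}F$ with $x_1\in V$ and
$$|y_1-y_0-t(a-y_0)|<t/j.$$
Apply (H) at $(x_1,y_1)$. We obtain an open neighbourhood $Y$ of $y_0$ and an infinite set $R\subset V\setminus N$ with this property: each $x'\in R$ has a value $y'\in F(x')$ that satisfies the second inequality of (5.2) for all $y\in Y$.

Finitely many of the sets $V\times Y$ cover $\Gamma$. For each of them, with its own $t$ and $R$, choose a finite $t/(2j)$-net in $K\cap V$. To each point $z$ of the net assign a point $x'\in R$, and a point $x''$ in the same component of $V\setminus N$ with $|x''-z|<t/(2j)$. Thinness makes this possible, and all the assigned points can be taken distinct.

Lemma 3.1 gives a diffeomorphism $h_k$ that exchanges each $x'$ with its partner $x''$. Its support is a compact subset of $\Omega$ and lies in cells that meet $K$. It has all three properties.

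Let $h$ equal $h_k$ on $\operatorname{supp}h_k$ and the identity elsewhere. Both $h$ and $h^{-1}$ are uniform limits of finite compositions, so $h$ is a homeomorphism. The supports are locally finite in $X\setminus N$, so $h$ is a diffeomorphism there.

Let $x\in N$ and $y\in F(x)=G(x)$. Letting $j\to\infty$ in (5.2) gives $a-y\in DG(x,y)(0)$ for every $a$ in the dense subset of $Q$. Since $DG(x,y)(0)$ is closed, (5.1) follows. □

By (5.1), $G$ is invex at all points over $N$, with $\eta=0$. For $x\notin N$ we have
$$DG(h(x),y)(h'(x)\eta)=DF(x,y)(\eta).$$
Hence $G$ is invex as soon as $F$ is invex at all points over $X\setminus N$.

**PROOF OF THEOREM 2.3(c):** The map $\widehat F$ is an upper map with range $Q$, and $\widehat F(x,u)\subset F(x)$. So (L) for $\widehat F$ at $((x,0),y)$ is equivalent to (L) for $F$ at $(x,y)$. This proves the necessity.

Let $u\neq0$ and $y\in\widehat F(x,u)$. Decreasing $|u|$ shows that
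$$C-se\subset D\widehat F((x,u),y)(0,-s\operatorname{sign}u)\qquad(s>0).$$
Each value of $\widehat F$ lies in a translate of $C$, and therefore in $y-se+C$ for large $s$. Thus $\widehat F$ is invex at all points over the complement of $N=X\times\{0\}$.

If $F$ is benign, it follows that $\widehat F$ satisfies (L) everywhere. Condition (H) is seen by varying $u$ alone. Now apply Proposition 5.2 in $\mathbb R^{n+1}$. □

For part (b), write $C=\{z:Az\ge0\}$ with $A:E\to\mathbb R^l$ linear, and put $g=Af=(g_1,\dots,g_l)$. The next lemma uses the constant rank condition of Janin [10].

**LEMMA 5.3.** *Suppose that $f$ is $C^1$ near $x$, and that every subfamily of the gradients $\nabla g_i$ has constant rank near $x$. If $F=f+C$ satisfies* (L) *at $(x,f(x))$, then $F$ is invex at $(x,y)$ for every $y\in F(x)$.*

**PROOF:** Fix $x'$ and put $v=f(x')-f(x)$. By (2.1), it suffices to find $\eta$ with $v\in f'(x)\eta+C$, that is, with $g'(x)\eta\le Av$. By the Farkas lemma, we must show that $\lambda\cdot Av\ge0$ for each generator $\lambda$ of an extreme ray of the cone
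$$\Bigl\{\lambda\ge0:\sum_i\lambda_i\nabla g_i(x)=0\Bigr\}.$$
Let $J$ be the support of such a $\lambda$. The gradients indexed by $J$ have rank $|J|-1$. By the constant rank theorem, $g_J=(g_i)_{i\in J}$ maps a neighbourhood of $x$ into a $C^1$ hypersurface of $\mathbb R^J$ whose normal at $g_J(x)$ is $\lambda_J$. When $|J|=1$ this hypersurface is a point.

Condition (L) gives $x_j\to x$, $t_j\to0^+$ and $v_j\to v$ with
$$w_j:=g_J(x_j)-g_J(x)\le t_j(Av_j)_J.$$
The hypersurface property gives $\lambda_J\cdot w_j=o(|w_j|)$. Therefore
$$\sum_{i\in J}\lambda_i|w_{j,i}|=2\sum_{i\in J}\lambda_i(w_{j,i})_+-\lambda_J\cdot w_j\le O(t_j)+o(|w_j|).$$
Since $\lambda_i>0$ on $J$, we get $w_j=O(t_j)$. Consequently
$$\lambda\cdot Av_j\ge\lambda_J\cdot w_j/t_j\to0,$$
and so $\lambda\cdot Av\ge0$. □

**PROOF OF THEOREM 2.3(b):** Let $f+C$ be benign. The smoothness and rank hypotheses of Lemma 5.3 hold outside a closed semianalytic set $N_0$ with empty interior. If $f$ is analytic, take the union of the zero sets of those minors of $g'$ that do not vanish identically. If $f$ is semialgebraic, the set where the hypotheses hold is open, dense and semialgebraic, and we take its complement.

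Let $n\ge2$. By Łojasiewicz's theorem [13], $\mathbb R^n$ has a locally finite triangulation in which the semianalytic set $N_0$ is a union of open simplices. The $(n-1)$-skeleton $N$ then contains $N_0$. It is thin and nowhere dense, so (H) follows from the continuity of $f$. Lemma 5.3 and Proposition 5.2 give the result.

If $n=1$, the set $N_0$ is locally finite. Fix $x\in N_0$, put $y=f(x)$, and enumerate the pairs $(a,j)$ as in Proposition 5.2. For the $k$th pair, (L) and continuity give $t_k\in(0,1/j)$, $x_k\ne x$ and $y_k\in F(x_k)$ with
$$|y_k-y-t_k(a-y)|<t_k/j.$$
We may choose these points in a small interval about $x$, with $|x_k-x|$ decreasing strictly to $0$. Take an increasing homeomorphism supported in that interval which fixes $x$, is a diffeomorphism away from $x$, and sends each $x_k$ to within $t_k/j$ of $x$. Doing this in disjoint small intervals about the points of $N_0$, and using (2.1), gives (5.1) with $N=N_0$. We conclude as before. □

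**REMARK 5.4.** Suppose that $f$ is analytic, or continuous and semialgebraic, and is an open map onto a convex set $Q$ with its relative topology. Then (L) holds with $C=\{0\}$. By Theorem 2.3(b), after a homeomorphism the range of the contingent derivative at each point $(x,y)$ of the graph contains $Q-y$. For such parametrisations, the gap between openness and the derivative condition studied in [12] can thus be closed by a nonsmooth change of coordinates.

## 6. COUNTEREXAMPLES

In this section we show that benign maps need not be topologically invex outside the classes of Theorem 2.3. The obstruction comes from a finite-dimensional form of Ekeland's principle [7].

**LEMMA 6.1.** *A lower semicontinuous function $g:\mathbb R^n\to\mathbb R$ has finite slope at a dense set of points.*

**PROOF:** Minimise $g+L|\cdot-p|$ on a closed ball about $p$. For large $L$ the minimiser is an interior point, and the slope of $g$ there is at most $L$. □

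We need two further facts. First, let $B\subset\mathbb R$ be a null set. Choose open sets $O_k\supset B$ with $\operatorname{meas}O_k<2^{-k}$, and put
$$\chi_B(s)=s+\sum_k\operatorname{meas}\bigl(O_k\cap(-\infty,s)\bigr).$$
This function is continuous, its difference quotients are at least $1$, and its derivative is $+\infty$ at each point of $B$.

Second, let $G$ be an upper map that is invex at $(\xi,y)$, and let $e\in\operatorname{int}C$. Suppose that $G(X)$ meets $y-\operatorname{int}C$. Then the range of $DG(\xi,y)$ meets $-\operatorname{int}C$. Hence there are points $\xi_j$ and numbers $t_j\to0^+$ with
$$|\xi_j-\xi|=O(t_j),\qquad y-t_je\in G(\xi_j).\tag{6.1}$$
In Examples 6.2–6.5 we suppose that $G=F\circ h^{-1}$ is invex and derive a contradiction from (6.1).

**EXAMPLE 6.2.** *Part* (a) *fails for lower semicontinuous functions.* Enumerate the positive rationals as $r_1,r_2,\dots$, and put
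$$f(x)=\sum_{r_k<|x|}2^{-k},\qquad F=f+\mathbb R_+.$$
The function $f$ is lower semicontinuous and strictly increasing in $|x|$. Its only local minimiser is the global minimiser $0$. Its range $B$ is null, because it omits disjoint subintervals of $[0,1]$ of total length $1$.

Let $g=f\circ h^{-1}$, and choose $\xi\neq h(0)$ at which $\chi_B\circ g$ has finite slope. By (6.1), $g(\xi_j)\le g(\xi)-t_j$. Since $g(\xi)\in B$,
$$\bigl(\chi_B(g(\xi))-\chi_B(g(\xi_j))\bigr)/t_j\to\infty.$$
This contradicts the finiteness of the slope.

**EXAMPLE 6.3.** *Parts* (a) *and* (b) *do not extend to two Lipschitz objectives.* Let $A\subset\mathbb R$ be a measurable set such that both $A$ and its complement meet every interval in positive measure. Let $C=\mathbb R^2_+$, $e=(1,1)$ and
$$f(x)=\bigl(\operatorname{meas}(A\cap[0,|x|]),\ \operatorname{meas}([0,|x|]\setminus A)\bigr).$$
Both components are Lipschitz and strictly increasing in $|x|$. So $F=f+C$ is benign by Remark 2.5 and (2.1).

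Let $B$ be the null set of points at which $A$ has neither density $0$ nor density $1$. Put $\rho=|h^{-1}|$, and choose $\xi\neq h(0)$ at which $\chi_B\circ\rho$ has finite slope. Apply (6.1) at $y=f(h^{-1}(\xi))$. Both $A$ and its complement meet $[\rho(\xi_j),\rho(\xi)]$ in measure at least $t_j$. Hence
$$2t_j\le\rho(\xi)-\rho(\xi_j)\le\chi_B(\rho(\xi))-\chi_B(\rho(\xi_j))=O(t_j).$$
It follows that $\rho(\xi)\in B$. It also follows that $\chi_B$ has bounded difference quotients at $\rho(\xi)$ along this sequence. These two conclusions are incompatible.

**EXAMPLE 6.4.** *Part* (b) *fails for the Lorentz cone.* Let $C=\{z\in\mathbb R^3:z_3\ge|(z_1,z_2)|\}$, $e=(0,0,1)$ and
$$f(x)=(\cos x_1,\sin x_1,x_1),\qquad F=f+C.$$
Put $s=x_1-x_1'$. Then $f(x)-te\in F(x')$ if and only if
$$t\le s-2|\sin(s/2)|.$$
The right-hand side is positive exactly when $s>0$, so $F$ is benign. For small $s>0$ it is at most $s^3$.

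Let $\rho$ be the first coordinate of $h^{-1}$, and choose $\xi$ at which $\rho$ has finite slope. Apply (6.1) at $y=f(h^{-1}(\xi))$, and put $s_j=\rho(\xi)-\rho(\xi_j)$. Then $0<t_j\le s_j^3$ for large $j$, while $s_j=O(t_j)$. This is impossible.

**EXAMPLE 6.5.** *The slack variable in* (c) *cannot be omitted, even for a semialgebraic map with the Pareto order.* Let $C=\mathbb R^2_+$, $e=(1,1)$ and
$$F(x)=\{(x_1+b-b^3,\ -x_1-b-b^3):|b|\le\tfrac12\}+C.$$
Then $Q=\{y:y_1+y_2\ge-\frac14\}$. At a point with $b<\frac12$, increasing $b$ while keeping $x_1+b$ fixed lowers both coordinates. At a point with $b=\frac12$, varying $x_1$ moves the value along the boundary line of $Q$. In both cases (L) holds, so $F$ is benign.

Take $y=(x_1,-x_1)\in F(x)$, and let $s=x_1-x_1'$ with $|s|\le\frac12$. If $y-te\in F(x')$, then for some $|b|\le\frac12$,
$$t\le b^3-|b-s|\le s^3.$$
The argument of Example 6.4 now gives a contradiction.

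**EXAMPLE 6.6.** *In* (a) *the kernel cannot always be made locally bounded, even for smooth $f$.* On $\mathbb R^2$ let
$$f(x)=\exp(x_2-x_1^{-2})\sin(1/x_1)\quad(x_1\neq0),\qquad f(0,x_2)=0.$$
This function is smooth, is unbounded below, and has no local minimiser. Let $h$ be any homeomorphism, let $g=f\circ h^{-1}$, and let $B$ be a closed ball about $h(0)$.

Choose components $S_k$ of $\{f<0\}$ that converge to the line $x_1=0$; they are vertical strips. Choose $p_k\in h(S_k)$ with $p_k\to h(0)$. The minimum of $g$ on $B\cap h(\overline{S_k})$ tends to $0$.

Fix $\delta>0$, and minimise $g+\delta|\cdot-p_k|$ on that set. For large $k$ the minimum is negative, so the minimiser lies in $h(S_k)$, and it is interior to $B$. The slope of $g$ there is at most $\delta$. Fix $x'$ with $g(x')\le\min_Bg-1$. Any $\eta$ that satisfies the invexity inequality for $x'$ at this minimiser has $|\eta|\ge1/\delta$. Since $B$ and $\delta$ are arbitrary, no kernel is bounded near $h(0)$.

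## 7. DUALITY

A homeomorphism of $X$ does not change the range $Q$, so it does not change Lagrangian duality. We end by noting that the benign property already yields linear multipliers when $Q$ is closed. In [14, Theorems 5.6 and 5.8], multipliers common to all directions are obtained under a convexity assumption on the range of the derivative.

The next proposition is an application of the tangent cone criterion for convexity [2]. We include its short finite-dimensional proof.

**PROPOSITION 7.1.** *If $F$ is a benign upper map and $Q=F(X)$ is closed, then $Q$ is convex.*

**PROOF:** Let $z\notin Q$, and let $y$ be a point of $Q$ nearest to $z$. For $a\in Q$, condition (L) gives $t_j\to0^+$ and $v_j\to a-y$ with $|y+t_jv_j-z|\ge|y-z|$. Hence $(z-y)\cdot(a-y)\le0$. So $Q$ lies in a closed half-space that misses $z$. □

Now let $E=\mathbb R\times E_1$ and $C=\mathbb R_+\times K$, where $K\subset E_1$ is a closed convex cone. Equality constraints correspond to factors $\{0\}$ of $K$. The constrained problem associated with $F$ has the value
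$$\alpha=\inf\{r:(r,0)\in F(x),\ x\in X\}.$$
For $F=(f_0,g)+C$, this is the problem of minimising $f_0(x)$ subject to $g(x)\in-K$. In that case $Q$ is closed whenever $f_0$ and $g$ are continuous and $f_0$ is coercive.

**COROLLARY 7.2.** *Suppose that $F$ is benign, that $Q$ is closed and that $\alpha$ is finite. Suppose also that $0$ lies in the relative interior of the projection of $Q$ on $E_1$. Then there is $\zeta$ in the nonnegative dual cone of $K$ such that*
$$\alpha=\inf\{r+\zeta\cdot w:(r,w)\in F(x),\ x\in X\}.$$

**PROOF:** By Proposition 7.1, the function $w\mapsto\inf\{r:(r,w)\in Q\}$ is convex. It is finite at $0$, which is a relative interior point of its domain. So it has a subgradient $-\zeta$ there [15, Theorems 7.2 and 23.4]. This means that $r+\zeta\cdot w\ge\alpha$ on $Q$. The points with $w=0$ show that the infimum equals $\alpha$. Since $Q+C=Q$, the functional $\zeta$ is nonnegative on $K$. □
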